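# Testing independence when responses are missing for unknown reasons: the sample complexity and its infinitely many phase transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort studies often lose many of their outcomes, and the loss may depend on the outcome itself. This article determines how many individuals are needed to test independence when nothing is assumed about the missing data mechanism. The covariate takes $k$ values and is always observed. The response takes $\ell$ values and is missing with probability at most $\varepsilon$. Alternatives are at total variation distance at least $\delta$ from independence. For fixed $\varepsilon,\delta$ and large $k,\ell$, we give explicit critical values $1=\delta_0>\delta_1>\delta_2>\cdots\downarrow\varepsilon$ and prove the following: i) if $\delta_r<\delta<\delta_{r-1}$, the optimal sample size is $k+\ell k^{1-1/r}$, up to logarithmic factors; ii) an explicit test, based on coincidences among up to $r+1$ individuals, attains it; iii) the same transitions occur for continuous variables with a Lipschitz joint density, as the Lipschitz constant grows. For a $k\times k$ table, the cost is thus $k,\ k^{3/2},\ k^{5/3},\ k^{7/4},\dots$, and the first jump occurs at $\delta=(\varepsilon+\sqrt\varepsilon)/2$.

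## Motivation and outline of contributions

An association found among the patients who completed a study may be real, or it may have been created by the way the others left. Reweighting removes the second explanation only when dropout is explained by recorded variables, and the data cannot confirm that it is. A test that is valid under every dropout mechanism is therefore desirable. It is known which distributions such a test can reject with unlimited data. Here we find its cost in sample size. The exponent of that cost is a step function of the missing rate and the strength of dependence. It has infinitely many steps, and we locate each one exactly.

## 1 Introduction

Matabuena, Félix, Meijide-Garcia and Gude [1] ask which baseline characteristics in the AEGIS cohort are associated with glycosylated hemoglobin five years later. About 40% of the responses are missing. They reweight the Hilbert–Schmidt independence criterion (HSIC) [2] by inverse response probabilities and calibrate it with a bootstrap.

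Their method assumes that the response indicator $R$ is independent of the response $Y$ given the covariate $X$. They call this "missing not at random"; the usual name is "missing at random". If patients whose glucose control has worsened are less likely to return, the assumption can fail, and a reweighted test can reject a true null hypothesis with probability tending to one.

We remove the assumption. The individuals remain independent and identically distributed, but the probability of responding may be any function of $(X,Y)$.

### 1.1 Independence tests with missing data

Most tests restrict the mechanism, as in [1,3]. Without restrictions, the observable content of independence is the instrumental inequality of Pearl [4] and Manski [5]. Kitagawa [6] gives an asymptotic test of it. Zeng, Adams and Bodenham [7] obtain valid tests by bounding a rank statistic over all completions of the sample. Minimax theory for nonignorable missingness has been developed for estimation problems [8,9]. To our knowledge, the literature does not determine how the sample size for testing independence depends on the size of the table.

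### 1.2 Sample complexity of distribution testing

With complete data and fixed $\delta$, the optimal sample size has order $\max(k,\ell)^{2/3}\min(k,\ell)^{1/3}$ [10,11]. Learning the whole table takes order $k\ell$.

One could treat missing responses as arbitrary contamination, which leads to tolerant testing. There, with any fixed positive tolerance, even testing uniformity on $N$ points takes order $N/\log N$ observations [12,13]. Our results show that missing responses are polynomially cheaper than this suggests. Deletion can lower the observed mass of a cell but cannot raise it.

Several of our tools are established. Coincidence counts and their exponents $1-1/r$ appear in Rényi entropy estimation [14]. Lower bounds by moment matching come from [15–17]. The extremal polynomial below is of the classical Chebyshev–Bernstein type [18]. The new parts are the exact critical values, a test that copes with an unidentified response distribution, and a two-level construction showing that this test is optimal.

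### 1.3 Summary of the results

Let $\{(X_i,Y_i,R_i)\}_{i=1}^n$ be an i.i.d. sample from a law $P$ on $[k]\times[\ell]\times\{0,1\}$. We observe $X_i$ and $R_i$, and we observe $Y_i$ only when $R_i=1$. The marginals are unknown. The mechanism $\pi(x,y)=P(R=1\mid X=x,Y=y)$ is also unknown and may vanish. Define
$$D(P)=\inf_{a,a'}\ \mathrm{TV}(P_{X,Y},\,a\otimes a'),$$
where the infimum is over product distributions. We test
$$H_0:\ X\perp Y,\ \ P(R=0)\le\varepsilon\qquad\text{against}\qquad H_1:\ D(P)\ge\delta,\ \ P(R=0)\le\varepsilon .$$
Let $n^*$ be the least $n$ for which some test has both error probabilities at most $1/3$, uniformly over the hypotheses.

Put $\delta_0(\varepsilon)=1$ and, for $r\ge1$,
$$\delta_r(\varepsilon)=\varepsilon+\Delta_r(\varepsilon),\qquad
\Delta_r(\varepsilon)=\max_{\psi>0}\left[\frac{\coth^2\psi\,\cosh^2(r\psi)}{1-\varepsilon}+\frac{\sinh^2(r\psi)}{\varepsilon}\right]^{-1}.\tag{1}$$
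These values decrease strictly to $\varepsilon$, and $\delta_1(\varepsilon)=(\varepsilon+\sqrt\varepsilon)/2$ (Appendix A.1).

**Theorem 1.** *Fix $\varepsilon,\delta\in(0,1)$ and an integer $r\ge1$. There are positive constants $c,C,k_0$, depending only on $\varepsilon,\delta,r$, with the following properties.*

*(a) If $\delta>\delta_r(\varepsilon)$, then for all $k,\ell$,*
$$n^*\le C\big(k+\ell k^{1-1/r}\big).$$

*(b) If $\delta<\delta_{r-1}(\varepsilon)$, then for all $k,\ell\ge k_0$,*
$$n^*\ge c\left(\frac{k}{\log^5k}+\frac{\ell k^{1-1/r}}{\log^{2r+5}(k\ell)}\right).$$

*(c) If $\delta<\varepsilon$, then $n^*=\infty$ for all $k,\ell\ge k_0$.*

For fixed $\varepsilon,\delta$ and large alphabets, the theorem has three consequences.

- **Phase transitions.** Parts (a) and (b) agree up to logarithms for every $\delta\in(\varepsilon,1)$ other than the critical values. If $k=\ell$ and $\delta_r<\delta<\delta_{r-1}$, then $n^*=k^{2-1/r+o(1)}$.
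- **When missingness is free.** If $k=\ell$ and $\delta>(\varepsilon+\sqrt\varepsilon)/2$, arbitrary missingness costs only a constant factor over complete data. Below that value it costs a factor of at least $k^{1/2-o(1)}$.
- **Unbalanced tables.** Any fixed $\varepsilon>0$ forces $n^*\ge(k+\ell)^{1-o(1)}$. The complete-data exponent $2/3$ in the larger alphabet is lost.

## 2 Methods for arbitrarily missing responses

### 2.1 What the observed data can refute

Write $p(x)=P(X=x)$ and $g(y|x)=P(Y=y,R=1\mid X=x)$. If $X\perp Y$ and $Y$ has law $q$, then $g(y|x)\le q_y$. Conversely, if this bound holds for some probability vector $q$, the observed law is produced by $p\otimes q$ with mechanism $\pi(x,y)=g(y|x)/q_y$. This is the instrumental inequality [4,5]. We measure its violation by the *excess*
$$\mathcal E(P)=\min_q\sum_x p(x)\sum_y\big(g(y|x)-q_y\big)_+,$$
where $q$ ranges over probability vectors. The excess depends only on the observed law. Since
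$$(P(y|x)-q_y)_+\le (g(y|x)-q_y)_++P(y|x)-g(y|x),$$
we have
$$D(P)\le P(R=0)+\mathcal E(P).\tag{2}$$

### 2.2 The critical values

When $n\ll k\ell$, typical cells cannot be estimated. Coincidences among $j$ individuals still estimate the $j$th moment of $g(y|X)$. We therefore need to know how much mass a nonnegative variable can place above $1$ while its first moments agree with those of a variable in $[0,1]$.

**Lemma 2.** *Let $r\ge1$ and $\varepsilon\in(0,1)$.*

*(a) There are $\alpha\in(0,1)$, $\beta>0$ and a polynomial $h_0$ of degree at most $r$, nonnegative on $[0,\infty)$, such that $\alpha^2(1-\varepsilon)+\beta^2\varepsilon=\Delta_r(\varepsilon)$ and*
$$(z-1)_+\le\alpha^2z+\beta^2(1-z)+(z-1)h_0(z)\qquad(z\ge0).\tag{3}$$

*(b) There are $z_*>1$ and finitely supported probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{z_*\}$ that have mean $1-\varepsilon$, have the same moments up to order $r+1$, and satisfy $\nu_1(\{z_*\})(z_*-1)=\Delta_r(\varepsilon)$.*

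Thus $\Delta_r(\varepsilon)$ is the maximum of $E(Z-1)_+$ over $Z\ge0$ with mean $1-\varepsilon$ whose first $r+1$ moments are those of a law on $[0,1]$. The proof gives $\alpha$, $\beta$ and $h_0$ explicitly.

### 2.3 Testing statistical independence

Fix $\delta>\delta_r(\varepsilon)$ and take $\alpha,\beta,h_0$ from Lemma 2. Choose $\eta\in(0,1/2)$ with $(12+5\beta^2)\eta<\delta-\delta_r(\varepsilon)$. Write
$$h(z)=h_0(z)+\eta=\sum_{j=0}^r d_jz^j,\qquad (z-1)h(z)=\sum_{j=0}^{r+1}c_jz^j .$$
Set $\tau_0=\eta/(20r)$ and $C_1=\sum_{j\ge1}|d_j|\tau_0^{1-j}$. Choose $\zeta>0$ with $1/\zeta$ an integer and $C_1(1/\tau_0+20r)\zeta\le\eta^2$. None of these constants depends on $k$, $\ell$ or $n$.

The test has five steps.

1. Put $b=\lfloor\eta n/(2k)\rfloor$. For each $x$, cut the individuals with $X=x$, in sample order, into as many blocks of size $2b$ as possible, and discard the rest. Let $B$ be the total number of blocks. Split each block into two halves.

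2. Let $N_{iy}$ count the observed responses equal to $y$ in the first half of block $i$. Compute
$$\hat m_j(y)=\frac1B\sum_{i=1}^B\binom{N_{iy}}{j}\Big/\binom bj,\qquad s_y=\max\Big\{\frac1\ell,\ \max_{1\le j\le r}\hat m_j(y)^{1/j}\Big\}.$$

3. Partition $[0,1]^r$ into cubes of side $\zeta$. Group the values $y$ by the cube containing $(\hat m_j(y)/s_y^j)_{j\le r}$. For each nonempty group $G$, put $S_G=\sum_{y\in G}s_y$.

4. Define $\tilde m_j(y)$ like $\hat m_j(y)$, using the second halves. For $1\le j\le r+1$, compute
$$\hat V_{G,j}=\sum_{y\in G}s_y^{1-j}\,\tilde m_j(y),\qquad \hat\Psi_G(\tau)=c_0\tau S_G+\sum_{j=1}^{r+1}c_j\tau^{1-j}\hat V_{G,j}.$$
Let $\tau_G$ be the least $\tau\ge\tau_0$ with $\hat\Psi_G(\tau)\le0$. It exists because $c_0=-h(0)<0$.

5. Reject if some $\hat V_{G,j}>2$, or if $\sum_G\tau_GS_G>1+3\eta$.

The quantity $\tau_GS_G$ is an approximate lower bound on the probability that an independent response would have to assign to $G$. The test rejects when these bounds sum to appreciably more than one.

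**Theorem 3.** *Let $\delta>\delta_r(\varepsilon)$. There is $C=C(\varepsilon,\delta,r)$ such that the following hold whenever $n\ge C(k+\ell k^{1-1/r})$.*

*(a) If $X\perp Y$, the test rejects with probability at most $1/3$, for every mechanism and every missing rate.*

*(b) If $P(R=0)\le\varepsilon$ and $P(R=0)+\mathcal E(P)\ge\delta$, it rejects with probability at least $2/3$.*

By (2), this implies Theorem 1(a). A majority vote over $O(\log(1/\gamma))$ independent samples of this size reduces both errors to any prescribed $\gamma$.

### 2.4 Continuous and distribution-valued variables

Binning preserves independence. Theorem 3 therefore applies to any fixed finite partitions of the covariate and response spaces, including a partition of the glucodensities used in [1]. Its level guarantee needs no smoothness. For Euclidean variables, binning also gives the optimal exponent.

**Corollary 4.** *Fix $d,d'\ge1$ and $\delta_r(\varepsilon)<\delta<\delta_{r-1}(\varepsilon)$. Restrict both hypotheses to pairs $(X,Y)\in[0,1]^d\times[0,1]^{d'}$ with a $\Lambda$-Lipschitz joint density, leaving the mechanism arbitrary. As $\Lambda\to\infty$, the optimal sample size is*
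$$\Lambda^{\max\{d,\ d'+d(1-1/r)\}+o(1)} .$$

## 3 The thresholds at the AEGIS missing rate

The table evaluates (1) at the missing rate reported in [1] and at two smaller rates. No patient data are used.

| Missing rate $\varepsilon$ | $\delta_1$ | $\delta_2$ | $\delta_3$ | Limit |
|---|---|---|---|---|
| 0.01 | 0.055 | 0.031 | 0.024 | 0.01 |
| 0.10 | 0.208 | 0.147 | 0.127 | 0.10 |
| 0.40 | 0.516 | 0.446 | 0.424 | 0.40 |

Consider a large $k\times k$ table with up to 40% of responses missing. Up to logarithms, detecting dependence $0.55$ takes $k$ individuals. Detecting $0.50$ takes $k^{3/2}$, and detecting $0.44$ takes $k^{5/3}$. Dependence below $0.40$ can be hidden completely.

## 4 Discussion

The upper bound rests on an asymmetry between moments. The first $r$ moments of $g(y|X)$ are estimated separately for each response value, which costs $\ell k^{1-1/r}$ observations. Moment $r+1$ is pooled over response values with similar lower moments, and needs no larger order of sample size.

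The lower bound shows that moment $r$ cannot be pooled as well. If it is not visible for individual response values, a few exceptional values of negligible total probability can conceal the higher moments.

For $r=1$ the test uses only pairs, as HSIC with a discrete kernel does. Each later step uses coincidences among one more individual.

The results have several limitations. The parameters $\varepsilon$ and $\delta$ are fixed, and the constants are not optimized. A logarithmic gap remains. At $\delta=\delta_r$ we only place $n^*$ between the two neighboring orders. Finally, the mechanism acts independently on each individual, so deletion by someone who has inspected the whole sample is not covered.

## 5 Conclusion and practical implications

For large tables and fixed $\delta>\varepsilon$, independence can be tested without a dropout model, using polynomially fewer individuals than the table has cells. Formula (1) identifies the required exponent away from the critical values. It also quantifies the value of follow-up: when $k$ and $\ell$ are comparable, lowering the missing rate across a critical curve reduces the required sample size by a power of $k$.

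## References

1. Matabuena, M., Félix, P., Meijide-Garcia, C. and Gude, F. (2020). Glucose values prediction five years ahead with a new framework of missing responses in reproducing kernel Hilbert spaces, and the use of continuous glucose monitoring technology. arXiv:2012.06564.
2. Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. and Smola, A. (2007). A kernel statistical test of independence. *NIPS*.
3. Cuparić, M., Milošević, B. and Radojević, J. (2026). Testing independence in the presence of missing data: high-dimensional case. arXiv:2604.22980.
4. Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.
5. Manski, C. F. (2003). *Partial Identification of Probability Distributions*. Springer.
6. Kitagawa, T. (2010). Testing for instrument independence in the selection model. Working paper.
7. Zeng, Y., Adams, N. M. and Bodenham, D. A. (2025). Exact bounds of Spearman's footrule in the presence of missing data with applications to independence testing. Preprint.
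8. Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
9. Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
10. Batu, T., Fischer, E., Fortnow, L., Kumar, R., Rubinfeld, R. and White, P. (2001). Testing random variables for independence and identity. *FOCS*.
11. Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
12. Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.
13. Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.
14. Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inform. Theory* 63.
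15. Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.
16. Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* 40.
17. Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
18. Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.
19. Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley.
20. Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

## Appendix: Proofs

Constants $c,C$ may change from line to line and never depend on $k,\ell,n$ or $P$. We write $\mathbf 1_z$ for the unit point mass at $z$, and $\|\sigma\|$ for the total mass of the variation of a signed measure $\sigma$.

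### A.1 The critical values

Put
$$u(\psi)=\coth\psi\cosh(r\psi),\qquad v(\psi)=\sinh(r\psi),\qquad F=\frac{u^2}{1-\varepsilon}+\frac{v^2}{\varepsilon}.$$
The function $F$ tends to infinity at $0$ and at $\infty$, so it has a minimizer $\psi_*$, and $\Delta_r=1/F(\psi_*)$.

Since $F$ increases strictly with $r$, the sequence $\Delta_r$ decreases strictly. The bounds $u\ge1/\psi$ and $v\ge r\psi$ give $\Delta_r\le\sqrt{\varepsilon(1-\varepsilon)}/(2r)\to0$. A small change in $\varepsilon$ multiplies $F$ by a factor uniformly close to one, so $\Delta_r$ is continuous in $\varepsilon$.

For $r=1$ and $s=\sinh^2\psi$, we have $(1-\varepsilon)F=1/s+2+s/\varepsilon$. Minimizing gives $\Delta_1=(\sqrt\varepsilon-\varepsilon)/2$.

**Proof of Lemma 2.** For real $\alpha,\beta$, put $A(z)=\alpha^2z+\beta^2(1-z)$. With $t=\sqrt z$ and the Chebyshev polynomials $T_r,U_{r-1}$, define
$$\Phi(z)=\big(\alpha tT_r(t)-\beta(1-t^2)U_{r-1}(t)\big)^2,\qquad h_0(z)=\big(\alpha tU_{r-1}(t)+\beta T_r(t)\big)^2 .$$
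By parity, these are polynomials in $z$ of degrees at most $r+1$ and $r$. Both are nonnegative on $[0,\infty)$.

At $z=\cos^2\phi$, the numbers $\Phi(z)$ and $(1-z)h_0(z)$ are the squares of the real and imaginary parts of $(\alpha\cos\phi+i\beta\sin\phi)e^{ir\phi}$. This gives the first identity below, and substituting $t=\cosh\psi$ gives the second:
$$\Phi(z)=A(z)+(z-1)h_0(z),\qquad \Phi(\cosh^2\psi)=\sinh^2\psi\,\big(\alpha u(\psi)+\beta v(\psi)\big)^2.\tag{4}$$

*(a)* Write $u_*=u(\psi_*)$ and $v_*=v(\psi_*)$, and choose
$$\alpha=\frac{\Delta_ru_*}{1-\varepsilon},\qquad\beta=\frac{\Delta_rv_*}{\varepsilon}.$$
Then $\alpha^2(1-\varepsilon)+\beta^2\varepsilon=\Delta_r$ and $\alpha\le1/u_*<1$.

At $\psi_*$, the function $\alpha u+\beta v$ equals $1$ and has derivative $\Delta_rF'(\psi_*)/2=0$. It is convex, because $v$ is convex and $u$ is a product of log-convex functions. Hence $\alpha u+\beta v\ge1$ everywhere. By (4), $\Phi(z)\ge z-1$ for $z>1$. Together with $\Phi\ge0$, this proves (3).

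*(b)* Keep these values of $\alpha,\beta$. The angle $r\phi+\arg(\alpha\cos\phi+i\beta\sin\phi)$ increases continuously from $0$ to $(r+1)\pi/2$ on $[0,\pi/2]$. Its crossings of the multiples of $\pi/2$ give nodes $1=z_0>\dots>z_{r+1}=0$, with $\Phi(z_j)=A(z_j)$ for even $j$ and $\Phi(z_j)=0$ for odd $j$.

Put $z_*=\cosh^2\psi_*$. Let $L_j$ be the value at $z_*$ of the $j$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^j$. With $w=1/\sum_{j\text{ even}}L_j$, define
$$\nu_0=w\sum_{j\text{ even}}L_j\mathbf 1_{z_j},\qquad \nu_1=w\mathbf 1_{z_*}+w\sum_{j\text{ odd}}|L_j|\mathbf 1_{z_j}.$$
By Lagrange's formula, these are probability measures with the same moments up to order $r+1$. Let $1-e$ be their mean, and put $\kappa=w(z_*-1)$.

For arbitrary real $\alpha',\beta'$, the corresponding polynomials $\Phi'$ and $A'$ satisfy $0\le\Phi'\le A'$ on $[0,1]$. Therefore
$$\kappa(\alpha'u_*+\beta'v_*)^2\le\int\Phi'\,d\nu_1=\int\Phi'\,d\nu_0\le\alpha'^2(1-e)+\beta'^2e .$$
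By the choice of nodes, equality holds at $(\alpha,\beta)$. The two outer expressions therefore have the same gradient there. Since $\alpha u_*+\beta v_*=1$, this gives $\kappa u_*=\alpha(1-e)$ and $\kappa v_*=\beta e$. Hence
$$\kappa=\Delta_r\frac{1-e}{1-\varepsilon}=\Delta_r\frac e\varepsilon ,$$
so $e=\varepsilon$ and $\kappa=\Delta_r$. ∎

### A.2 Validity and power of the test

Condition on the covariates. Let $x_i$ be the covariate value of block $i$, and put
$$g_i(y)=g(y|x_i),\qquad m_j(y)=\frac1B\sum_ig_i(y)^j,\qquad m_0(y)=1.$$
Both $\hat m_j(y)$ and $\tilde m_j(y)$ are unbiased for $m_j(y)$, and the two sets of halves are independent.

**Lemma 5.** *Let $1\le j\le r+1\le b$, let $0\le w(y)\le W$, and suppose $\theta=W/(Bb^j)\le1$. Put $V=\sum_yw(y)m_j(y)$ and $\hat V=\sum_yw(y)\hat m_j(y)$. Then*
$$\operatorname{Var}\hat V\le C\theta^{1/j}\big(V+V^{2-1/j}\big).$$
*If $w$ is supported on one point, then also $E\big[(\hat V-V)^2/\max(1,\hat V)^2\big]\le C\theta^{1/j}$.*

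**Proof.** Write $\hat V=\sum_I\xi_I$, where $I$ ranges over the $j$-element subsets of each half block. Here $\xi_I=w(y)/(B\binom bj)$ if all members of $I$ have the observed response $y$, and $\xi_I=0$ if there is no such $y$.

Disjoint subsets give independent terms, so the variance is at most $\Omega=\sum_{I\cap I'\ne\emptyset}E\xi_I\xi_{I'}$. Grouping pairs by $s=|I\cap I'|$ gives
$$\Omega\le \frac C{B^2}\sum_{s=1}^jb^{-s}\sum_{i,y}w(y)^2g_i(y)^{2j-s}.$$
Now $w^2g^{2j-s}\le W^{s/j}(wg^j)^{2-s/j}$, and $2-s/j\ge1$. The inner sum is thus at most $W^{s/j}(BV)^{2-s/j}$. Hence $\Omega\le C\sum_s\theta^{s/j}V^{2-s/j}$, which proves the first bound.

The second bound follows from the first when $V\le2$. Suppose $V>2$. The event $\hat V\ge V/2$ contributes at most $4\Omega/V^2\le C\theta^{1/j}$.

For the other event we use Janson's inequality [19, Theorem 2.14]. It states that a sum of products of independent Bernoulli variables falls $t$ or more below its mean with probability at most $e^{-t^2/(2\Omega)}$, where $\Omega$ is the sum over overlapping pairs defined above. The statement is invariant under scaling, so it applies to $\hat V$ when $w$ is supported on one point. The event $\hat V<V/2$ thus contributes at most $V^2\exp\{-c(V/\theta)^{1/j}\}\le C\theta^2$. ∎

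**Proof of Theorem 3.** Put $N=k+\ell k^{1-1/r}$. It suffices to show that, along every sequence of problems with $n/N\to\infty$, the error in (a) has limit superior at most $0.1$ and the error in (b) tends to zero.

*Accuracy of the estimates.* At most $\eta n$ individuals are discarded. Thus $B\ge k$, and eventually $b\ge\eta n/(4k)\to\infty$. Also,
$$(k\ell)^{r/(r+1)}=k^{1/(r+1)}\big(\ell k^{1-1/r}\big)^{r/(r+1)}\le N .$$
It follows that
$$\frac{\ell^j}{Bb^j}\le C\Big(\frac{\ell k^{1-1/j}}n\Big)^j\to0\quad(j\le r),\qquad
\frac{\ell^{j-1}}{Bb^j}\le C\Big(\frac{(k\ell)^{1-1/j}}n\Big)^j\to0\quad(j\le r+1).$$

Define $e_y=\max_{j\le r}|\hat m_j(y)-m_j(y)|/s_y^j$. Lemma 5, with weight $\ell^j$ at the single point $y$, gives
$$\max_yE\,e_y^2\to0.\tag{5}$$

Next condition on the first halves, and put $V_{G,j}=\sum_{y\in G}s_y^{1-j}m_j(y)$. The weights are at most $\ell^{j-1}$, and there are at most $\zeta^{-r}$ groups. Lemma 5, applied to the second halves, gives
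$$\max_{G,j}\frac{|\hat V_{G,j}-V_{G,j}|}{1+V_{G,j}}=o_P(1).\tag{6}$$
Replacing $\hat V_{G,j}$ by $V_{G,j}$ in $\hat\Psi_G$ yields
$$\Psi_G(\tau)=\sum_{y\in G}\frac1B\sum_i\big(g_i(y)-\tau s_y\big)\,h\Big(\frac{g_i(y)}{\tau s_y}\Big).$$

*(a)* Let $q$ be the law of $Y$, so that $g_i(y)\le q_y$ and $m_j(y)\le q_ym_{j-1}(y)$. By (5),
$$V_{G,j}\le\sum_yq_y(1+e_y)=1+o_P(1).$$
By (6), all $\hat V_{G,j}\le2$ with probability tending to one, and $\sup_{\tau\ge\tau_0}|\hat\Psi_G-\Psi_G|=o_P(1)$.

Jensen's inequality gives $E\hat m_j(y)^{2/j}\le q_y^2$ for $j\ge2$. Eventually $Bb\ge\ell$, so $E\hat m_1(y)^2\le q_y^2+q_y/\ell$. Thus $Es_y^2\le r(q_y+1/\ell)^2$. By Markov's inequality, Cauchy–Schwarz and (5),
$$P\Big(\sum_ys_y>20r\Big)\le0.1,\qquad\sum_y(q_y+s_y)e_y=o_P(1).\tag{7}$$

Fix $G$ and $\tau\ge\tau_0$. For $y\in G$, put
$$H_y=\frac1B\sum_ih\Big(\frac{g_i(y)}{\tau s_y}\Big)=d_0+\sum_{j=1}^rd_j\tau^{-j}\frac{m_j(y)}{s_y^j}\ \ge\eta .$$
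Let $(\bar m_j)$ be the center of the cube defining $G$, and put $H_G=\max\{\eta,\ d_0+\sum_{j\ge1} d_j\tau^{-j}\bar m_j\}$. Then $|H_y-H_G|\le C_1(\zeta+e_y)/\tau$. Since $h\ge0$ and $g_i(y)\le q_y$,
$$\Psi_G(\tau)\le\sum_{y\in G}(q_y-\tau s_y)H_y\le H_G\big(q(G)-\tau S_G\big)+C_1\sum_{y\in G}\Big(\frac{q_y}{\tau_0}+s_y\Big)(\zeta+e_y).$$

Let $\rho_G$ be the last term plus $\sup_{\tau\ge\tau_0}|\hat\Psi_G-\Psi_G|$. It does not depend on $\tau$. Since $H_G\ge\eta$, we have $\hat\Psi_G(\tau)\le0$ at $\tau=\tau_0+(q(G)+\rho_G/\eta)/S_G$. Consequently,
$$\sum_G\tau_GS_G\le1+\tau_0\sum_ys_y+\frac1\eta\sum_G\rho_G .$$
On the event $\sum_ys_y\le20r$, the right side is at most $1+2\eta+o_P(1)$, by (7) and the choices of $\tau_0$ and $\zeta$. This proves (a).

*(b)* Let $\hat p$ be the empirical law of $x_1,\dots,x_B$. It is within $\eta$ in total variation of the empirical law of all the covariates. The expected distance of the latter from $p$ is at most $\sqrt{k/n}$. Hence $\mathrm{TV}(\hat p,p)\le2\eta$ with probability tending to one.

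Suppose the test accepts. By (6), outside an event of vanishing probability, all $V_{G,j}\le3$ and $\sum_G\Psi_G(\tau_G)\le\eta$. Put $t_y=\tau_Gs_y$ for $y\in G$, so that $\sum_yt_y\le1+3\eta$. Inequality (3) implies
$$(g-t)_+\le\alpha^2g+\beta^2(t-g)+\eta t+(g-t)h(g/t)\qquad(g\ge0,\ t>0).$$
Sum over $y$ and average over blocks. With $\bar g=\sum_ym_1(y)$, this gives
$$\sum_x\hat p(x)\sum_y\big(g(y|x)-t_y\big)_+\le\alpha^2\bar g+\beta^2(1+3\eta-\bar g)+4\eta .$$

Let $e=P(R=0)$. Then $|\bar g-(1-e)|\le2\eta$. Replacing $\hat p$ by $p$ raises the left side by at most $2\eta$. Normalizing $t$ to a probability vector raises it by at most $3\eta$. Therefore
$$e+\mathcal E(P)\le e+\alpha^2(1-e)+\beta^2e+(12+5\beta^2)\eta .$$
The right side increases with $e$ because $\alpha<1$. At $e=\varepsilon$ it equals $\delta_r+(12+5\beta^2)\eta<\delta$. This contradicts the hypothesis, so the acceptance probability tends to zero. ∎

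### A.3 Lower bounds

For $\xi\in\mathbb R_+^d$, let $\mathrm{Poi}(\xi)$ be the law of independent Poisson counts with mean vector $\xi$. The first lemma is standard.

**Lemma 6.** *Let $\sigma$ be a signed measure on $\{\xi\in\mathbb R_+^d:|\xi|_1\le t\}$, where $t\le1/4$. If $\sigma$ annihilates polynomials of degree less than $\rho$, then*
$$\Big\|\int\mathrm{Poi}(\xi)\,\sigma(d\xi)\Big\|\le2\|\sigma\|(2t)^\rho .$$

**Proof.** The law $\mathrm{Poi}(\xi)$ is the convolution exponential of $\sum_i\xi_i(\mathbf 1_{e_i}-\mathbf 1_0)$, where the $e_i$ are the coordinate vectors. The $j$th term of the series is a homogeneous polynomial of degree $j$ in $\xi$, with norm at most $(2t)^j/j!$. Terms with $j<\rho$ integrate to zero. Summing the others gives the bound. ∎

The next lemma reproduces given moments using a very small mass spread over a large range.

**Lemma 7.** *Let $\omega$ be a finitely supported signed measure on $\mathbb R^d$ that annihilates polynomials of degree less than $\rho$. For every integer $J\ge1$ and every $M\ge J^2$, there is a signed measure $\sigma$ on $[0,M]^d$ with the same moments as $\omega$ up to total degree $J$, and*
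$$\|\sigma\|\le C(\omega,\rho)\,(J^2/M)^\rho .$$

**Proof.** A. A. Markov's inequality [20] states that $\sup_{[0,M]}|f'|\le(2J^2/M)\sup_{[0,M]}|f|$ for polynomials of degree at most $J$.

Let $f$ have total degree at most $J$, with $|f|\le1$ on $[0,M]^d$. Applying the inequality repeatedly bounds every partial derivative of order $j$ at the origin by $(2J^2/M)^j$. If $|\xi|_1\le K$ on the support of $\omega$, Taylor's formula gives
$$\Big|\int f\,d\omega\Big|\le\|\omega\|\sum_{j\ge\rho}\frac{(2KJ^2/M)^j}{j!}\le\|\omega\|e^{2K}(2KJ^2/M)^\rho .$$
Extend this functional to $C([0,M]^d)$ by Hahn–Banach, and represent the extension by a signed measure. ∎

We also need a simple bound on $D(P)$. Suppose $P_{X,Y}\ge\mu'$, where the nonnegative measure $\mu'$ is carried by the graph of a function $f$ and has column masses at most $m$. For any product law, Cauchy–Schwarz gives
$$\sum_{x,y}\min(\mu',a\otimes a')\le\sum_y\sqrt{m\,a(f^{-1}(y))\,a'(y)}\le\sqrt m .$$
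Hence
$$D(P)\ge\|\mu'\|-\sqrt m.\tag{8}$$

**Proof of Theorem 1(c).** Put $L=\min(k,\ell)$. With probability $1-\varepsilon$, draw $(X,Y)$ uniformly on $[L]^2$ and reveal $Y$. Otherwise, draw $X=Y$ uniformly on $[L]$ and hide $Y$. The observed law equals that of independent uniform variables with responses missing completely at random. By (8), $D(P)\ge\varepsilon-\sqrt{\varepsilon/L}>\delta$ for large $L$. ∎

**Proof of Theorem 1(b).** We argue along an arbitrary sequence with $\min(k,\ell)\to\infty$.

*Step 1: reduction to Poisson counts.* A *table* is a finite nonnegative measure $\mu$ on $[k]\times([\ell]\cup\{*\})$, where $*$ denotes a missing response. Call it *admissible for $H_i$* if its mass is at least $1/2$ and its normalization is the observed law of a distribution in $H_i$.

We construct random tables $\mu_0,\mu_1$ that are admissible for $H_0,H_1$ with probability tending to one, and for which
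$$\big\|E\,\mathrm{Poi}(100n\mu_0)-E\,\mathrm{Poi}(100n\mu_1)\big\|\to0.\tag{9}$$
This rules out a successful test with $n$ observations. Indeed, given an admissible table, the counts contain at least $n$ observations with probability above $0.97$, by Chebyshev's inequality. In random order, the first $n$ are i.i.d. from the normalized table. A successful test would distinguish the two mixtures with total error at most $2/3+0.06+o(1)$, contradicting (9).

*Step 2: the bound $k/\log^5k$.* Fix an integer $L$ with $1-L^{-1/2}>\delta$, and use only $L$ response values. Row $x$ of the table will be $\xi_x/k$, where the $\xi_x\in\mathbb R_+^{[L]\cup\{*\}}$ are i.i.d. By Section 2.1, the table is compatible with an independent uniform response if every row satisfies
$$\xi(y)\le|\xi|_1/L\qquad(y\in[L]).\tag{10}$$

Let $e_y$ and $e_*$ be the coordinate vectors. Condition (10) holds for $\bar e=L^{-1}\sum_ye_y$. It also holds for every nonnegative combination of the basis vectors $f_0=e_*$ and $f_y=e_y+(L-1)e_*$.

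The signed measure $L^{-1}\sum_y\mathbf 1_{e_y}-\mathbf 1_{\bar e}$ annihilates affine functions. Apply Lemma 7 in the basis $(f_j)$, with $\rho=2$, $J=\lceil2\log_2k\rceil$ and $M=J^5$. We obtain a signed measure $\chi=\chi_+-\chi_-$ with $\|\chi\|\le C/(JM)$. It is supported on nonnegative vectors that satisfy (10) and have $|\xi|_1\le CM$. Take the two row laws proportional to
$$\mathbf 1_{\bar e}+\chi_+\quad\text{for }\mu_0,\qquad L^{-1}\sum_y\mathbf 1_{e_y}+\chi_-\quad\text{for }\mu_1 .$$
They have the same normalizing constant and the same moments up to degree $J$.

Rows drawn from $\chi_\pm$ have expected total mass $O(1/J)$. Both tables therefore have mass $1+o_P(1)$ and missing rate $o_P(1)$. By (10), $\mu_0$ is admissible with probability tending to one.

Complete $\mu_1$ by spreading each row's missing mass evenly over $[L]$. Applying (8) to the rows of the form $e_y$ gives $D(P)\ge1-L^{-1/2}-o_P(1)$. So $\mu_1$ is also admissible with probability tending to one.

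If $n\le ck/M$ with $c$ small, Lemma 6 bounds the distance between the count laws of one row by $C2^{-J}$. Summing over rows proves (9). Thus $n^*\ge ck/\log^5k$.

If $\ell<\log^2k$, this already proves (b) for large $k$. Assume from now on that $\ell\ge\log^2k$.

*Step 3: the regular columns.* There are $\varepsilon'\in(0,\varepsilon)$, $z_*>1$ and finitely supported probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{z_*\}$ with these properties:

- they have mean $1-\varepsilon'$ and the same moments up to order $r$;
- $\varepsilon'+w(z_*-1)>\delta$, where $w=\nu_1(\{z_*\})$;
- $\nu_0$ has at least $r$ atoms.

For $r\ge2$, the first two properties follow from Lemma 2(b) at index $r-1$ and the continuity of $\delta_{r-1}$. For $r=1$, take $\nu_0=\mathbf 1_{1-\varepsilon'}$ and $\nu_1=(1-w)\mathbf 1_0+w\mathbf 1_{(1-\varepsilon')/w}$ with $w$ small. To obtain the third, mix both measures with a small amount of the same $r$-point law on $[0,1]$, and adjust $\varepsilon'$ and $w$. The strict inequalities persist.

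Fix $\eta>0$ with $\varepsilon'+\eta<\varepsilon$ and $\varepsilon'+w(z_*-1)>\delta+3\eta$. Our tables will be
$$\mu_i(x,y)=\frac{Z_{xy}}{k\ell},\qquad\mu_i(x,*)=\frac{\varepsilon'+\eta}{k},$$
where the array $Z$ has i.i.d. columns. A *regular* column has i.i.d. entries with law $\nu_i$.

*Step 4: the exceptional columns.* Put $J=\lceil2\log_2(k\ell)\rceil$ and $M=J^{2r+5}$. Apply Lemma 7 to $\nu_1-\nu_0$ with $\rho=r+1$. This gives $\sigma=\sigma_+-\sigma_-$ on $[0,M]$, with $\|\sigma\|\le C(J^2/M)^{r+1}$.

The measures $\sigma_+$ and $\sigma_-$ share their moments of orders $0,\dots,r-1$. By Lagrange interpolation, some signed measure $\gamma$ on $r$ fixed atoms of $\nu_0$ has these moments, and
$$\|\gamma\|\le CM^{r-1}\|\sigma\|\le CJ^{2r+2}/M^2 .$$
Define
$$\nu_{s,t}=\nu_0+s(\sigma_+-\gamma)+t(\sigma_--\gamma),\qquad S=c_1M^2/J^{2r+2}.$$
Choose the constant $c_1$ so that $2S\|\gamma\|$ is at most the smallest mass of those $r$ atoms. Then:

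- for $(s,t)\in[0,S]^2$, $\nu_{s,t}$ is a probability measure on $[0,M]$ with the same moments as $\nu_0$ up to order $r-1$;
- the signed measure $\nu_{1,-1}=\nu_0+\sigma$ has the same moments as $\nu_1$ up to order $J$.

Apply Lemma 7 again, now to $\mathbf 1_{(1,-1)}-\mathbf 1_{(0,0)}$ with $\rho=1$ and the square $[0,S]^2$. This gives $\chi=\chi_+-\chi_-$ with $\|\chi\|\le CJ^2/S\le C/(JM)$. Its two parts have equal mass, say $\kappa$.

In each table, a column is regular with probability $1/(1+\kappa)$. Otherwise it is *exceptional*. For an exceptional column, draw $(s,t)$ from $\chi_+/\kappa$ for $\mu_0$, or from $\chi_-/\kappa$ for $\mu_1$, and then draw its entries independently from $\nu_{s,t}$.

*Step 5: admissibility.* Since $\kappa M\to0$, the fraction of exceptional columns is $o_P(1/M)$. Couple $Z$ with an array $Z'$ of i.i.d. $\nu_i$ entries that agrees with it on regular columns. Hoeffding's inequality for $Z'$, a union bound over rows, and $\ell\ge\log^2k$ give
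$$\max_x\Big|\frac1\ell\sum_yZ_{xy}-(1-\varepsilon')\Big|=o_P(1).$$
Every row thus has mass $\mu_i(x,\cdot)=(1+\eta+o_P(1))/k$, uniformly in $x$. The missing rate is below $\varepsilon$ with probability tending to one.

For $\mu_0$, put $M_y=1$ on regular columns and $M_y=M$ on exceptional ones. Let $q_y=M_y/\sum_{y'}M_{y'}$. The denominator is $\ell(1+o_P(1))$. With probability tending to one, therefore,
$$\mu_0(x,y)\le\frac{M_y}{k\ell}\le\mu_0(x,\cdot)\,q_y\qquad\text{for all }x,y .$$
By Section 2.1, $\mu_0$ is then admissible for $H_0$.

For $\mu_1$, let $I_{xy}$ indicate that $Z'_{xy}=z_*$. These indicators are i.i.d. Bernoulli$(w)$, and their row averages are uniformly $w+o_P(1)$. With probability tending to one, each row has enough missing mass to assign $\varepsilon'I_{xy}/(wk\ell)$ to each cell $(x,y)$. Spread the remainder evenly over the row. The normalized completed table $P$ then satisfies
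$$k\ell\,P(x,y)\ge z'I_{xy}\quad\text{on regular columns},\qquad z'=\frac{z_*+\varepsilon'/w}{1+2\eta}.$$

Write an arbitrary product law as $a_xa'_y/(k\ell)$, where $a$ and $a'$ have average one. Its distance from $P$ is the average of $(k\ell P(x,y)-a_xa'_y)_+$. Fix $T$, and keep only the cells in regular columns with $I_{xy}=1$, $a_x\le T$ and $a'_y\le T$. The last two conditions exclude at most a fraction $2/T$ of all cells. The truncated vectors have squared norms at most $Tk$ and $T\ell$. Hence
$$D(P)\ge z'\Big(w-\frac2T\Big)-w-T\,\frac{\|(I_{xy}-w)\|_{\rm op}}{\sqrt{k\ell}}-o_P(1).$$

For the matrix $\Gamma=(I_{xy}-w)$, we have $E\|\Gamma\|_{\rm op}^4\le E\operatorname{tr}(\Gamma\Gamma^{\top})^2\le k\ell(k+\ell)$. The operator norm term is therefore $o_P(1)$. Since $wz_*+\varepsilon'\le1$,
$$wz'-w\ge\varepsilon'+w(z_*-1)-2\eta>\delta+\eta .$$
Taking $T=4z'/\eta$ shows that $\mu_1$ is admissible for $H_1$ with probability tending to one.

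*Step 6: indistinguishability.* Let $n\le c\ell k^{1-1/r}/M$ and $\lambda=100n/(k\ell)$, so that $\lambda M\le100c\,k^{-1/r}$. Write $Q[\nu]=\int\mathrm{Poi}(\lambda z)\,\nu(dz)$. Then
$$Q[\nu_{s,t}]=Q[\nu_0]+\frac sSA_++\frac tSA_-,\qquad A_+=Q[\nu_{S,0}-\nu_0],\quad A_-=Q[\nu_{0,S}-\nu_0].$$
For small $c$, Lemma 6 gives $\|A_\pm\|\le4(2\lambda M)^r\le1/(4k)$.

The tensor power $Q[\nu_{s,t}]^{\otimes k}$ is a polynomial in $(s,t)$. For $|s|,|t|\le S$, its homogeneous part of degree $j$ has norm at most $\binom kj(2k)^{-j}\le2^{-j}$. The measure $\mathbf 1_{(1,-1)}-\mathbf 1_{(0,0)}-\chi$ annihilates polynomials of degree at most $J$, and eventually has norm at most $3$. Therefore
$$\Big\|Q[\nu_{1,-1}]^{\otimes k}-Q[\nu_0]^{\otimes k}-\int Q[\nu_{s,t}]^{\otimes k}\,d\chi\Big\|\le3\cdot2^{-J}.$$

Lemma 6 also gives $\|Q[\nu_{1,-1}]-Q[\nu_1]\|\le3\cdot2^{-J}$. Their $k$th tensor powers differ in norm by at most $(1+3\cdot2^{-J})^k-1=O(k2^{-J})$.

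The difference between the two laws of one column of counts is
$$\frac1{1+\kappa}\Big(Q[\nu_1]^{\otimes k}-Q[\nu_0]^{\otimes k}-\int Q[\nu_{s,t}]^{\otimes k}\,d\chi\Big),$$
so its norm is $O(k2^{-J})$. The columns are independent. The missing counts are independent of them and have the same law in both tables. The distance in (9) is thus $O(k\ell2^{-J})\to0$.

Hence $n^*\ge c\ell k^{1-1/r}/\log^{2r+5}(k\ell)$. Together with Step 2, this proves (b). ∎

### A.4 Lipschitz densities

**Proof of Corollary 4.** For the upper bound, fix $\delta'\in(\delta_r,\delta)$. Partition both spaces into cubes of side $1/m$, with $m=\lceil C\Lambda\rceil$. For large $C$, the density is within $\delta-\delta'$ of its cellwise average in total variation. A product table gives a product histogram, so the binned table is at distance at least $\delta'$ from independence. Apply Theorem 1(a) with $k=m^d$ and $\ell=m^{d'}$.

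For the lower bound, fix $\gamma\in(0,1)$ and put $m=\lfloor\Lambda^{1-\gamma}\rfloor$. Use Steps 3–6 with $k=m^d$ and $\ell=m^{d'}$. Use Step 2 with $k=m^d$ and $L$ fixed disjoint response cubes. In each construction, replace every covariate and response label by an independent draw from a fixed smooth, compactly supported density rescaled to its cube.

This preserves independence and the missing rate, and adds no information about the hypothesis. It cannot decrease $D(P)$, because binning recovers the labels.

The completed tables have entries at most $CM/(k\ell)$ in Steps 3–6 and at most $CM/k$ in Step 2. In both cases $M$ is polylogarithmic in $m$. The resulting densities have Lipschitz constant $O(Mm)\le\Lambda$ for large $\Lambda$. The two lower bounds give
$$n^*\ge m^{\max\{d,\ d'+d(1-1/r)\}-o(1)}.$$
Letting $\gamma\downarrow0$ completes the proof. ∎
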